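# ON THE OSCILLATION OF THE MODE OF AN EMPIRICAL HISTOGRAM FOR SUMS

Claude

*Autonomous unpublished manuscript*

Let $S_n$ be a sum of $n$ independent, identically distributed, integer-valued random variables with span 1, mean 0 and finite fourth moment. Consider the tallest bar in a histogram of $k$ copies of $S_n$. Diaconis and Freedman found that for $k\gg n^{5/2}$ it is confined to one or two cells, and pointed to the Edgeworth expansion for choosing between them. This paper finds the limits of that approach. If $k$ grows at least exponentially, the chances of the two cells can follow any prescribed sequence, up to $o(1)$, for a law with exponential tails. Exponential growth is necessary for this. If $k$ is superpolynomial but subexponential, the favored cell changes at most $(0.2036\ldots+o(1))\log k$ times while $n$ doubles, and a law with all moments finite attains this bound along a subsequence. We also find all bounded laws with span 1 and rational mean for which $S_n$ has two modes infinitely often.

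## 1. Introduction

The location of the mode of an empirical histogram for $k$ copies of a sum $S_n$ was studied by Diaconis and Freedman [1]. It is asymptotically normal when $\sqrt n(\log n)^3\ll k\ll n^{5/2}$. For $n^{5/2}\ll k\ll n^{7/2}$, given five moments, they place it at the integer which maximizes a certain quadratic, provided there is only one such integer. For ties, and for larger $k$, they appeal to higher moments and further terms of the Edgeworth expansion. How far can such a description be carried? For summands with mean 0, the answers are as follows:

- once $k$ outgrows every power of $n$, the whole sequence of moments can fail to determine the behavior of the mode;
- while $k$ is subexponential, the mode can oscillate only so fast, and the best constant is explicit;
- when $k$ is exponential, every pattern of oscillation between two cells occurs.

Throughout, the $X_i$ are independent, identically distributed and integer-valued, and

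$$(1.1)\qquad \text{the differences of the possible values of } X_1 \text{ have g.c.d. } 1,$$

$$(1.2)\qquad E\{X_1^4\}<\infty .$$

Write $\mu$, $\sigma^2$ and $\mu_3$ for the mean, variance and third central moment of $X_1$, and $\phi$ for its characteristic function. Put $S_n=X_1+\cdots+X_n$ and $p_{nj}=P\{S_n=j\}$. Among $k$ independent copies of $S_n$, let $N_j$ take the value $j$. The event $\{L_n=j\}$ means that $N_j$ is strictly larger than every other count. Let

$$(1.3)\qquad \beta=\frac12-\frac{\mu_3}{2\sigma^2},\qquad j_n=n\mu+\beta .$$

Call $n$ *critical* if $j_n$ is an integer. This is the case of a tie, and the competing cells are $j_n$ and $j_n-1$. For critical $n$, let

$$(1.4)\qquad D_n=p_{n,j_n}-p_{n,j_n-1}.$$

The first result is proved in §2.

**THEOREM 1.5.** *Let the number of copies of $S_n$ be $k_n$. The following are equivalent.*

*(a) $\liminf k_n^{1/n}>1$.*

*(b) For every sequence $q_n$ in $[0,1]$, there are a law with mean 0 satisfying (1.1–2), and integers $a\ne a'$, such that*
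$$P\{L_n=a\}=q_n+o(1),\qquad P\{L_n=a'\}=1-q_n+o(1).$$

*When (a) holds, the law can be taken to live on $\{-1,0,1,\dots\}$ and to have an exponential tail. The cells $a,a'$ can be taken adjacent, and independent of the sequence $q_n$.*

For instance, with $k_n=\lceil 1.001^n\rceil$, the tallest bar can stand over one cell when $n$ is prime and over the next when $n$ is composite, with probability tending to one.

For smaller $k$, we count reversals. Let $R(m,k)$ be the largest $r$ for which there are integers $a\neq a'$ and $m\le n_0<\cdots<n_r\le 2m$ such that, with $k$ copies each time,

$$(1.6)\qquad P\{L_{n_l}=a\}\ge \tfrac23\ \text{ for even } l,\qquad P\{L_{n_l}=a'\}\ge\tfrac23\ \text{ for odd } l .$$

If there is no such $r$, put $R(m,k)=0$. With $K(x)=\int_0^{\pi/2}(1-x^2\sin^2\theta)^{-1/2}d\theta$, let

$$(1.7)\qquad c_*=\frac{K(\sqrt3/2)}{2\pi K(1/2)}=0.2036\ldots$$

**THEOREM 1.8.** *Suppose $k_m\to\infty$ and $\log k_m=o(m)$.*

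*(a) For every law with mean 0 satisfying (1.1–2),*
$$\limsup_{m\to\infty}R(m,k_m)/\log k_m\le c_* .$$

*(b) If also $\log k_m/\log m\to\infty$, equality holds for some such law with all moments finite.*

So each further reversal costs, asymptotically, a factor $e^{1/c_*}=135.8\ldots$ in the number of copies. The proof is in §3.

A few comments on the conditions are in order. Theorem 1.8(a), and the necessity of exponential growth in 1.5, use only two moments. The law in 1.8(b) has the same moments as a law for which $L_n$ is asymptotically a fair coin toss whenever $k\gg n^{5/2}$. Thus no term of the Edgeworth expansion detects the reversals. On the other hand, if all moments are finite and $k$ is polynomial, there are eventually no reversals at all; see the end of §3. Finally, exponential tails in 1.5 cannot be improved to boundedness. For bounded summands, §4 shows that a recurring tie is either broken at a polynomial rate or is exact, and lists the laws for which it is exact.

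The displacement $-\mu_3/2\sigma^2$ of the mode goes back to Haldane [5], and was extended by Hall [6]. Grübel and Kabluchko [4] confine the mode of a branching random walk to two sites, and observe that near a tie more terms are needed to choose between them. Elezović [2] shows that for the classical discrete families the first correction already gives the exact mode. These results read the mode from an expansion in powers of $n^{-1/2}$, or from its leading term. The effects in 1.5 and 1.8 are smaller than every power of $n$. Sources for the tools are given where they are used.

## 2. The proof of Theorem 1.5

Here is the idea. When $k\gg n^{5/2}$, only the gap $D_n$ matters. For a suitable negative binomial law the gap is exactly zero. For any walk whose downward steps have size one, Lagrange inversion turns the sequence $D_n$ into the coefficients of a single power series. We prescribe that series, solve for the generating function of $X_1$, and check that its coefficients are still positive.

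Below, $\Phi$ is the standard normal distribution function. In §§2–3, the letters $c$, $C$ and $\gamma$ denote positive constants which may change from line to line.

**LEMMA 2.1.** *Assume (1.1–2), and let $n\to\infty$ through critical values.*

*(a) $D_n=o(n^{-3/2})$. Eventually, every mode of $S_n$ is $j_n$ or $j_n-1$.*

*(b) If $k/n^{5/2}\to\infty$, then $P\{L_n=j_n\}+P\{L_n=j_n-1\}\to1$, and*
$$P\{L_n=j_n\}=\Phi\Big(D_n\big(k\sigma\sqrt{\pi n/2}\big)^{1/2}\Big)+o(1).$$

*Proof.* Let $x=(j-n\mu)/\sigma\sqrt n$. By the local Edgeworth expansion [10, p. 205], uniformly in $j$,

$$(2.2)\qquad \sigma\sqrt{2\pi n}\,p_{nj}=e^{-x^2/2}\Big[1+\frac{\mu_3(x^3-3x)}{6\sigma^3\sqrt n}+\frac{U(x)}n\Big]+o(1/n),$$

where $U$ is an even polynomial. Put $i=j-j_n$. For $|x|\le\delta\le1$, this gives

$$(2.3)\qquad \sigma\sqrt{2\pi n}\,p_{nj}=1+\frac{\text{const}}{n}-\frac{i(i+1)}{2\sigma^2n}+O\Big(x^4+\frac{|x|^3}{\sqrt n}+\frac{x^2}n\Big)+o(1/n).$$

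The cases $i=0,-1$ show that $D_n=o(n^{-3/2})$. In general the $O$-term is at most $C(\delta^2+n^{-1/2})(1+i^2)/n$. Fix $\delta$ small, and write $p=p_{n,j_n}$. For large $n$,
$$p-p_{nj}\ge c\,i^2n^{-3/2}\quad\text{if } |x|\le\delta \text{ and } i\neq0,-1 .$$
By (2.2), there is an $\varepsilon>0$ such that, for large $n$, $p_{nj}\le(1-2\varepsilon)p$ whenever $|x|>\delta$. This proves (a).

In the first zone, Chebyshev's inequality gives $P\{N_j\ge N_{j_n}\}\le Cn^{5/2}/(ki^4)$, and the sum over $i$ tends to 0. For the second zone, it gives
$$\sum_jP\{|N_j-kp_{nj}|\ge\varepsilon kp\}\le 1/(\varepsilon^2kp^2)=O(n/k).$$
So with probability tending to one, $N_j<N_{j_n}$ for all $j\ne j_n,j_n-1$. On that event, $L_n$ is determined by the sign of $N_{j_n}-N_{j_n-1}$. This difference is a sum of $k$ independent variables bounded by 1. Its mean is $kD_n$, and its variance is asymptotic to $2k/\sigma\sqrt{2\pi n}$, which tends to infinity. The Berry–Esseen theorem gives (b). □

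*Note.* Expansion (2.3) does not require $n$ to be critical. The same estimates show that every mode of $S_n$ is $j_n+O(1)$, and that $\lfloor j_n\rfloor$ is eventually the only mode if $j_n$ stays away from the integers. The linear coefficient in (2.3) agrees with [5], but differs from the one printed in [1, (3.1)].

**PROPOSITION 2.4.** *For each $\theta\in(0,1)$ there is an integer $b\ge2$ with the following property. For any real sequence $\delta_n=O(\theta^n)$, there is a law with an exponential tail, whose support is $\{-1,0,1,\dots\}$, such that*
$$\mu=0,\qquad\sigma^2=b+1,\qquad\beta=-b,\qquad D_n=\delta_n\ \text{ for all large } n .$$

*Proof.* Fix $1<\rho_1<\rho_2<1/\theta$. Choose $b\geq 2$ so large that $\zeta=1+2/b$ satisfies $\zeta(2b+3)^{1/b}<\rho_1$. Let
$$f_0(z)=(b+1-bz)^{-1/b},\qquad u(z)=z/f_0(z).$$
Then $f_0$ generates a negative binomial law with mean 1, variance $b+1$ and third central moment $(b+1)(2b+1)$. Also $u(1)=1$ and $u'(1)=0$. Let $\Delta$ be the disc $|z|\le\zeta$, slit along $[1+1/b,\zeta]$. By the choice of $b$, $|u|<\rho_1$ on $\Delta$.

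For $n_0>b+1$, put
$$A(s)=b(b+1)\sum_{n\ge n_0}\frac{\delta_n}{n}s^{n-b},\qquad \eta(s)=A(s)-A(1)-A'(1)(s-1),$$
and $F(s)=s^b(1+\eta(s))$. For $n\ge n_0$, the coefficient of $s^n$ in $F$ is $b(b+1)\delta_n/n$.

As $n_0\to\infty$, $\eta\to0$ uniformly on $|s|\le\rho_2$. By Rouché's theorem, for $n_0$ large and $|u|<\rho_1$, the equation
$$s(1+\eta(s))^{1/b}=u$$
has exactly one root $s=h(u)$ in $|s|<\rho_2$. The function $h$ is analytic, one-to-one and real on the real axis, with $h(0)=0$ and $h(1)=1$. Define

$$(2.5)\qquad f(z)=\frac{z}{h(u(z))}=f_0(z)\,\big[1+\eta(h(u(z)))\big]^{1/b},\qquad z\in\Delta .$$

Since $\eta$ has a double zero at 1 and $u'(1)=0$, we have $f(z)=f_0(z)+O((z-1)^4)$ near 1.

We claim that $f$ has positive Taylor coefficients. Given $\varepsilon>0$, take $n_0$ so large that $|f-f_0|\le\varepsilon|f_0|$ on $\Delta$. Let
$$I_j=\int_{1+1/b}^\infty(bx-b-1)^{-1/b}x^{-j-1}\,dx .$$
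Wrapping Cauchy's integral around the cut shows that $[z^j]f_0=\pi^{-1}\sin(\pi/b)I_j$. The range $x\le\zeta$ alone gives $I_j\ge b^{-1}\zeta^{-j-1}$. On the circle $|z|=\zeta$ we have $|f_0|\le1$, and the singularity at $1+1/b$ is integrable. So Cauchy's integral over the boundary of $\Delta$ gives
$$\big|[z^j](f-f_0)\big|\le\varepsilon\,(\zeta^{-j}+I_j/\pi)\le\varepsilon(b+3)I_j .$$
For small $\varepsilon$, then, every coefficient of $f$ is between $1/2$ and $3/2$ times that of $f_0$. This proves the claim.

Let $X_1+1$ have generating function $f$. Its tail is exponential, and its first three moments are those of $f_0$. Hence $\mu=0$, $\sigma^2=b+1$ and $\beta=-b$.

Finally, $s=h(u(z))$ is a local coordinate at $z=0$. In this coordinate,
$$E\{z^{S_n}\}=s^{-n},\qquad F(s)=u^b=(b+1)z^b-bz^{b+1}.$$
Therefore, for $n\ge n_0$,
$$D_n=\operatorname*{Res}_{z=0}\,s^{-n}(z^{b-1}-z^b)\,dz=\frac1{b(b+1)}\operatorname*{Res}_{s=0}\,s^{-n}F'(s)\,ds=\delta_n .\qquad\square$$

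Taking $\delta_n$ to be $2^{-n}$, $-2^{-n}$ or $0$, and using 2.1(a), gives a statement about the walk itself.

**COROLLARY 2.6.** *Divide the positive integers into three sets in any way. There are an integer $b$ and a law with mean 0 and an exponential tail such that, for all large $n$, the set of modes of $S_n$ is $\{-b\}$, $\{-b-1\}$ or $\{-b,-b-1\}$, according as $n$ lies in the first, second or third set.*

The lower bounds rest on the next lemma.

**LEMMA 2.7.** *Suppose $\sigma^2<\infty$. There is a $c>0$, depending only on the law, such that $P\{L_n=a\}\ge2/3$ implies*
$$p_{na}-p_{na'}\ge c\,n^{-1/4}k^{-1/2}\quad\text{for all } a'\ne a .$$

*Proof.* We have $P\{N_a>N_{a'}\}\ge2/3$. Given $N_a+N_{a'}$, the count $N_a$ is binomial, so $p_{na}>p_{na'}$. Thus $a$ is the mode of $S_n$, and $p_{na}\ge c/\sqrt n$ by Chebyshev's inequality.

Interchanging the labels $a$ and $a'$ moves the law of the sample by at least $1/3$ in total variation. For one copy, the Hellinger affinity of the two laws is $H=1-(\sqrt{p_{na}}-\sqrt{p_{na'}})^2$. Hence
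$$1/9\le1-H^{2k}\le 2k(p_{na}-p_{na'})^2/p_{na}.\qquad\square$$

*Proof of Theorem 1.5.* Assume (a). Choose $\theta<1$ with $\theta^2\liminf k_n^{1/n}>1$, and take $b$ from 2.4. Choose $x_n\in[-n,n]$ with $\Phi(x_n)-q_n\to0$, and put
$$\delta_n=x_n\Big(k_n\sqrt{(b+1)\pi n/2}\Big)^{-1/2}=O(\theta^n).$$
Then 2.4 and 2.1(b) give (b), with $a=-b$ and $a'=-b-1$.

Assume (b), and apply it with $q_n=1$ for even $n$ and $q_n=0$ for odd $n$. Let $d_n=p_{na}-p_{na'}$. By 2.7, $(-1)^nd_n\ge cn^{-1/4}k_n^{-1/2}$ for large $n$. Since the signs alternate, Fourier inversion gives, for every $r$,
$$|d_n|\le\Big|\sum_{l=0}^r(-1)^l\binom rl d_{n+l}\Big|\le2\sup_t|\phi(t)|^n|1-\phi(t)|^r .$$
Choose $t_0$ with $|1-\phi(t)|\le1/2$ for $|t|\le t_0$. By (1.1), there is a $\gamma$ with $|\phi(t)|\le2^{-2\gamma}$ for $t_0\le|t|\le\pi$. Taking $r=\lfloor\gamma n\rfloor$ gives $|d_n|\le4\cdot2^{-\gamma n}$, and (a) follows. □

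## 3. When k is subexponential

This section proves Theorem 1.8. Up to an exponentially small error, a gap $p_{na}-p_{na'}$ is a bounded analytic function of $n$ in nearly a half-plane, and such a function must be small if it oscillates often. The comparison with Chebyshev polynomials used for this is familiar from the theory of widths of analytic functions; compare [3]. The main work is to realize a nearly extremal function by a probability law.

Let $\mathcal E(\rho)$ be the interior of the ellipse $\{(w+w^{-1})/2:|w|=\rho\}$. For $A>1$, let $K=K(1/A)$, $K'=K(\sqrt{1-A^{-2}})$, and

$$(3.1)\qquad \rho(A)=\exp(\pi K/K').$$

Thus $c_*=1/(2\log\rho(2))$. There is a conformal map $J_A$ of the right half-plane onto $\mathcal E(\rho(A))$ which is real and increasing on the positive axis and carries $[1,A]$ onto $[-1,1]$. This is Schwarz's map of the ellipse [8, Ch. VI]. Explicitly, for $0<\operatorname{Re}v<K$ and $|\operatorname{Im}v|<K'$,
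$$J_A(\operatorname{sn}(v,1/A))=-\cosh\big(\pi(K-v)/K'\big).$$

The Chebyshev polynomials satisfy $T_r((w+w^{-1})/2)=(w^r+w^{-r})/2$. Hence

$$(3.2)\qquad |T_r|\le\rho^r \text{ on } \mathcal E(\rho),\qquad |T_r|\ge(\rho^r-1)/2\text{ on its boundary.}$$

*Proof of 1.8(a).* Fix $\kappa>1$, and let $A=2^\kappa$. Near 0, $\lambda(t)=-\log\phi(t)\sim\sigma^2t^2/2$. So there is a $t_0$ such that $\operatorname{Re}(x\lambda(t))\ge c|x|t^2$ for $|t|\le t_0$ and $|\arg x|<\pi/2\kappa$. In that sector, put
$$G(x)=\frac{x^{1/4}}{2\pi}\int_{-t_0}^{t_0}e^{-x\lambda(t)}(e^{-iat}-e^{-ia't})\,dt .$$
Then $G$ is analytic, real on the positive axis, and bounded by a constant $C$. By (1.1),
$$G(n)=n^{1/4}(p_{na}-p_{na'})+O(e^{-\gamma n}).$$
None of these constants depends on $a$ or $a'$.

Suppose (1.6) holds with $k=k_m$, $r\geq1$ and $m$ large. By 2.7, and because $\log k=o(m)$, we have $(-1)^lG(n_l)\ge 2ck^{-1/2}$ for some fixed $c$. Define $g$ on $\mathcal E(\rho(A))$ by $g(J_A(\xi))=G(m\xi^{1/\kappa})$. Then $g-ck^{-1/2}T_{r-1}$ alternates in sign at $r+1$ points of $[-1,1]$, so it has at least $r$ zeros.

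If $ck^{-1/2}(\rho(A)^{r-1}-1)/2>C$, then (3.2) and Rouché's theorem, on a slightly smaller ellipse, would allow only $r-1$ zeros. Hence $\rho(A)^{r-1}=O(\sqrt k)$. Take logarithms, let $m\to\infty$, and then let $\kappa\downarrow1$. □

From now on, $k_m$ is as in 1.8(b), $\rho=\rho(2)$ and $J=J_2$. Call a random variable $M$ *admissible* if its values are positive integers and $E\{M^2\}\le2$. Given $M$, let $Z$ be Poisson with mean $M$, and let $P_M$ be the law of $Z-M$. Its characteristic function is
$$\phi_M(t)=E\{e^{-My(t)}\},\qquad y(t)=1+it-e^{it}.$$
This law has mean 0 and $\mu_3=\sigma^2$, so $\beta=0$. A Poisson variable with positive integer mean $N$ is equally likely to be $N$ or $N-1$. So under $P_M$, $D_n=0$ for every $n$.

We will perturb $P_M$ so that $D_n$ is close to $nW_m(n)/\pi$ for $m\le n\le 2m$. Here, for a fixed $\varepsilon>0$,

$$(3.3)\qquad W_m(x)=(\rho e^{2\varepsilon})^{-r}\,T_r(J(x/m))\,e^{-\sqrt{x/m}},\qquad r=\Big\lfloor\frac{\log k_m}{2\log\rho+4\varepsilon}\Big\rfloor .$$

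Note that $\log m\ll r\ll m$ and $(\rho e^{2\varepsilon})^{-r}\ge k_m^{-1/2}$.

**LEMMA 3.4.** *Fix $\varepsilon>0$. There are $t_0\in(0,1)$, $m_0$ and constants $C_l$, none depending on $M$, with the following property. For each admissible $M$ and $m\ge m_0$, there is a smooth complex function $\psi_m$ on $(0,t_0]$ such that:*

*(a) $|\psi_m^{(\nu)}(t)|\le C_l\,m^{-1}t^{l-\nu}$ for all integers $0\le\nu\le l$;*

*(b) for each fixed $\tau\in(0,t_0]$ there is a $\gamma>0$ such that, uniformly for $m\le n\le2m$,*
$$\operatorname{Im}\int_0^\tau(\phi_M(t)+\psi_m(t))^n\,y'(t)\,dt=nW_m(n)+O(e^{-\gamma m}).$$

*Proof.* An ellipse is an analytic curve. By reflection, $J$ extends to a neighborhood of the closed half-plane on the Riemann sphere. Choose $\alpha\in(0,\pi/6)$ so that $J$ maps the sector $|\arg x|\le\pi/2+\alpha$ into $\mathcal E(\rho e^\varepsilon)$. On this sector, (3.2) gives
$$|W_m(x)|\le e^{-\varepsilon r}\exp\big(-\tfrac12\sqrt{|x|/m}\big).$$
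Let $\Gamma$ be the boundary of the sector, oriented upward. For $|\arg\lambda|<\alpha$, put
$$V(\lambda)=\frac1{2\pi i}\int_\Gamma e^{x\lambda}W_m(x)\,dx .$$
Here $\operatorname{Re}(x\lambda)\le0$. The function $V$ is analytic, and real on the positive axis.

By Cauchy's theorem, $\int_\Gamma x^lW_m(x)dx=0$ for all $l\ge0$. So any Taylor polynomial of $e^{x\lambda}$ may be subtracted under the integral. Since $r\gg\log m$, this gives

$$(3.5)\qquad |V(\lambda)|\le C_l\,m^{l+1}e^{-\varepsilon r}|\lambda|^l\le C_l'\,m^{-1}|\lambda|^l$$

for every $l$. Likewise $|V'|\le C$. Integration by parts, Fubini's theorem and Cauchy's formula give

$$(3.6)\qquad \int_0^\infty e^{-n\lambda}V'(\lambda)\,d\lambda=\frac n{2\pi i}\int_\Gamma\frac{W_m(x)}{n-x}\,dx=nW_m(n).$$

Next, let $\Lambda(v)=-\log E\{e^{-Mv}\}$. For small $v$ in the right half-plane, $\Lambda(v)=vE\{M\}+O(|v|^2)$ and $\Lambda'(v)=O(1)$, uniformly over admissible $M$. So there is a $v_0$, free of $M$, such that on
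$$\Sigma=\{v:\ |\arg v|<\alpha/2,\ 0<|v|<v_0\}$$
we have $|\arg\Lambda(v)|<\alpha$, $|\Lambda(v)|\le3|v|$ and $\operatorname{Re}\Lambda(v)\ge|v|/3$.

Now $y(t)=t^2/2+O(t^3)$. Choose $t_0$ and $c$ so small that the disc $|v-y(t)|\le c|t|^2$ lies in $\Sigma\cap\{|v|\ge|t|^2/4\}$ for all complex $t$ with $|\arg t|<\alpha/10$ and $0<|t|<2t_0$. By (3.5) and Rouché's theorem, for $m\geq m_0$ the equation

$$(3.7)\qquad v+iV(\Lambda(v))=y(t)$$

has exactly one root $v(t)$ in this disc. The root is analytic in $t$, and $|v(t)-y(t)|=O(m^{-1}|t|^l)$ for every $l$. Put
$$\psi_m(t)=E\{e^{-Mv(t)}\}-E\{e^{-My(t)}\}.$$
Then $|\psi_m(t)|\le2|v(t)-y(t)|$, and Cauchy's estimates give (a).

By (3.7), the integral in (b) equals
$$\int_0^{v(\tau)}e^{-n\Lambda(v)}\big[1+iV'(\Lambda(v))\Lambda'(v)\big]\,dv .$$
The integrand is bounded and analytic in $\Sigma$. So the path may be replaced by the real segment $[0,|v(\tau)|]$, followed by a circular arc. Since $|v(\tau)|\ge\tau^2/4$, the arc contributes $O(e^{-\gamma m})$. On the segment, the imaginary part of the integral is
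$$\int_0^{\Lambda(|v(\tau)|)}e^{-n\lambda}V'(\lambda)\,d\lambda ,$$
which differs from (3.6) by $O(e^{-\gamma m})$. □

*Proof of 1.8(b).* Fix a smooth function $\chi$ on $[0,\infty)$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Given $\varepsilon$, an admissible $M$, $\tau\le t_0/2$ and $m\ge m_0$, define $g$ on $[-\pi,\pi]$ by
$$g(t)=\chi(t/\tau)\,[1-\chi(te^m)]\,\psi_m(t),\qquad g(-t)=\overline{g(t)},$$
for $e^{-m}\le t\le2\tau$, and by $g=0$ elsewhere. Then $g$ is smooth, and $g=\psi_m$ on $[2e^{-m},\tau]$.

The $\nu$th derivative of either cutoff is $O(t^{-\nu})$, uniformly in $\tau$ and $m$. By 3.4(a), each derivative of $g$ is $O(1/m)$, uniformly in $M$ and $\tau$. Therefore the Fourier coefficients $\hat g(j)$, which are real, satisfy
$$|\hat g(j)|\le m^{-1}w_\varepsilon(|j|),$$
where $w_\varepsilon$ decreases faster than every power and does not depend on $M$, $\tau$ or $m$.

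We can now choose $M$. There is one positive sequence $w$, decreasing faster than every power, such that $w_{1/s}=O(w)$ for each $s=1,2,\dots$. To get it, add to $e^{-j}$ a combination of the $w_{1/s}$ with sufficiently small positive weights. Let
$$P\{M=j^2+1\}=c\,j\,w(j)\quad\text{for } j\ge1,$$
and put the remaining mass at 1. For small $c$, $M$ is admissible and has all moments, and so $P_M$ has all moments. Given $M=j^2+1$, Stirling's formula shows that $Z-M$ takes each of the values $\pm j$ with chance at least a constant times $1/j$. Hence $P_M(j)\ge c'w(|j|)$ for all $j$.

Define $g_1,g_2,\dots$ inductively, using $\varepsilon=1/s$ at stage $s$. First choose $\tau_s\le t_0/2$, with $2\tau_s<e^{-m_{s-1}}$ if $s>1$. Then choose $m_s$ so large that $2e^{-m_s}<\tau_s$ and
$$|\hat g_s(j)|\le2^{-s-1}P_M(j)\quad\text{for all } j .$$
One more requirement on the size of $m_s$ appears below. Put
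$$P\{X_1=j\}=P_M(j)+\sum_s\hat g_s(j).$$
This lies between $P_M(j)/2$ and $3P_M(j)/2$. Each $g_s$ vanishes near 0, so by dominated convergence we have a probability law with the same moments as $P_M$. In particular, (1.1–2) hold and $\mu=\beta=0$.

The characteristic function is $\phi=\phi_M+\sum_s g_s$. The $g_s$ have disjoint supports, so $\phi=\phi_M+\psi_{m_s}$ on $[2e^{-m_s},\tau_s]$. The law dominates $P_M/2$, so $|\phi|\le(1+|\phi_M|)/2$, which is bounded below 1 on $[\tau_s,\pi]$. Since $y'(t)=i(1-e^{it})$, Lemma 3.4(b) gives, for $m=m_s$ and $m\le n\le2m$,

$$(3.8)\qquad D_n=\frac1\pi\operatorname{Im}\int_0^\pi\phi(t)^ny'(t)\,dt=\frac n\pi W_m(n)+O(e^{-\gamma m}).$$

The constants in (3.8) are determined before $m_s$ is chosen, and are not affected by later stages.

On $[1,2]$, $T_r(J(x))=\cos r\theta(x)$, where $\theta=\arccos J$ decreases from $\pi$ to 0 and is Lipschitz on compact subintervals of $(1,2)$. Recall that $r=o(m)$. So for large $m$, as $n$ runs through the integers in $[m,2m]$, the number $T_r(J(n/m))$ passes at least $(1-\varepsilon)r$ times between values $\ge1/2$ and values $\le-1/2$. At such $n$, $|nW_m(n)|\ge c\,m\,k_m^{-1/2}$.

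Since $\log k_m=o(m)$, we may take $m_s$ so large that this count holds, and that by (3.8), at these $n$, $D_n$ has the sign of $T_r(J(n/m))$ and $|D_n|\ge k_m^{-1/2}$. At these $n$, the argument of $\Phi$ in 2.1(b) has modulus at least $cn^{1/4}$. So for all large $s$, (1.6) holds with $\{a,a'\}=\{0,-1\}$, and
$$R(m_s,k_{m_s})\ge\Big(1-\frac1s\Big)\Big\lfloor\frac{\log k_{m_s}}{2\log\rho+4/s}\Big\rfloor .$$
Let $s\to\infty$. □

*Note.* Suppose $\mu=0$, all moments are finite, and $k_m$ is bounded by a power of $m$. Then $R(m,k_m)=0$ for large $m$. Indeed, by 2.7 the cells in a reversal are modes of some $S_n$, so only finitely many pairs $a,a'$ can occur. For each pair, $p_{na}-p_{na'}$ has a complete expansion in powers of $n^{-1/2}$ [10, p. 205]. It is therefore either eventually of one sign, or smaller than every power of $n$. In both cases 2.7 rules out a reversal.

## 4. When the summands are bounded

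In this section $X_1$ satisfies (1.1), has least value 0, and has greatest value $d$. Its mean is no longer 0. Let $f(z)=E\{z^{X_1}\}$.

**THEOREM 4.1.** *Suppose infinitely many $n$ are critical. Then exactly one of the following holds.*

*(a) $D_n\sim Cn^{-r-3/2}$ along the critical $n$, for some real $C\neq0$ and some integer $r$ with $1\le r\le2d(d-1)$.*

*(b) $D_n=0$ for every critical $n$. Moreover $\beta=a/c$ for coprime integers $0<a<c$, and there are real $\gamma_l$ with*

$$(4.2)\qquad f(z)=\sum_{0\le l\le d/c}\gamma_l\,z^{al}(1-\beta+\beta z)^{d-cl}.$$

By 2.1, in case (a) the mode of the histogram is asymptotically a fair coin toss for $n^{5/2}\ll k\ll n^{2r+5/2}$, and settles on one cell for $k\gg n^{2r+5/2}$. In case (b) it is a fair coin toss for all $k\gg n^{5/2}$.

The equations $D_n=0$ form a variant of the Laurent polynomial moment problem, and the use of a common composition factor in 4.5 is borrowed from that subject; see [9]. Larsen [7] studies the related problem of recovering a bounded walk from its return probabilities. The proof of 4.4 is a simple case of the zero estimates of Nesterenko and Gabrielov.

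Two critical values of $n$ already force $\mu$ and $\beta$ to be rational. Near $z=1$, put
$$g(z)=z^{-\mu}f(z),\qquad Q(z)=\int_1^z(w-1)w^{-\beta-1}dw,$$
$$B(z)=z^{-\beta}(1-\beta+\beta z)=1+\beta(1-\beta)Q(z).$$
Both $g$ and $Q$ have a nondegenerate critical point at 1. So there are analytic involutions $\tau$ and $\kappa$, fixing 1 with derivative $-1$, such that $g\circ\tau=g$ and $Q\circ\kappa=Q$. Write ord for the order of vanishing at 1. Since $g'$ and $Q'$ have simple zeros there,
$$\operatorname{ord}(Q-Q\circ\tau)=1+\operatorname{ord}(\tau-\kappa)=\operatorname{ord}(g-g\circ\kappa).$$
Call this common value $\nu$; it may be infinite. The next three lemmas prove the theorem.

**LEMMA 4.3.** *If $\nu<\infty$, then $\nu=2r+3$ for an integer $r\ge1$, and $D_n\sim Cn^{-r-3/2}$ with $C\ne0$.*

*Proof.* For critical $n$, $D_n$ is the coefficient of $z^{j_n}$ in $(1-z)f(z)^n$. By (1.1), it equals $-(2\pi i)^{-1}\int g^n\,dQ$ over a short arc of the unit circle through 1, up to an exponentially small error.

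Take a local coordinate $s$ with $g=e^{s^2/2}$, so that $\tau$ becomes $s\mapsto-s$. With another exponentially small error, the arc may be replaced by a symmetric segment of the imaginary $s$-axis. The even part of $Q$ then contributes nothing. The odd part begins with a nonzero multiple of $s^\nu$. So $\nu$ is odd, and Laplace's method gives $D_n\sim Cn^{-\nu/2}$ with $C\neq0$. By 2.1(a), $\nu>3$. □

**LEMMA 4.4.** *In 4.3, $r\le2d(d-1)$.*

*Proof.* Let $\ell(z)=z(1-\beta+\beta z)$. The form $\omega=dQ/B=(z-1)\,dz/\ell(z)$ is invariant under $\kappa$. Also $d\log g=(P/f)\,\omega$, where
$$P(z)=(zf'-\mu f)(1-\beta+\beta z)/(z-1)$$
is a polynomial of degree at most $d$. Therefore
$$H(z,w)=\frac{P(z)f(w)-P(w)f(z)}{z-w}$$
is a polynomial of degree at most $2d-2$, and $\operatorname{ord}H(z,\kappa(z))=\nu-3=2r$.

The vector field
$$\partial=(w-1)\ell(z)\,\frac{\partial}{\partial z}+(z-1)\ell(w)\,\frac{\partial}{\partial w}$$
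has an isolated zero at $(1,1)$. It annihilates $\int_w^z\omega$, whose zero set near $(1,1)$ consists of the curves $w=z$ and $w=\kappa(z)$. In particular, it is tangent to the second curve.

Let $h$ be an irreducible factor of $H$ of degree $e$, vanishing at $(1,1)$, and let $N=\operatorname{ord}h(z,\kappa(z))$. Then $\operatorname{ord}(\partial h)(z,\kappa(z))\ge N$. If $h$ does not divide $\partial h$, the intersection multiplicity of $h$ and $\partial h$ at $(1,1)$ is at least $N$, and Bézout's theorem gives $N\le e(e+2)$.

If $h$ divides $\partial h$, each branch of $h=0$ at $(1,1)$ is an integral curve of $\partial$. So it is $w=z$ or $w=\kappa(z)$. The second is excluded because $\nu<\infty$. Thus $h$ is a constant multiple of $z-w$, and $N=1$.

Summing over the factors with multiplicity gives $2r\le(2d-2)\,2d$. □

**LEMMA 4.5.** *If $\nu=\infty$, then 4.1(b) holds.*

*Proof.* Now $\kappa=\tau$. Let $q$ be the denominator of $\mu$. Then $g^q$ is a $\kappa$-invariant Laurent polynomial, with poles at both 0 and $\infty$. So $\kappa$ is algebraic.

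If $\beta=0$, the identity $Q\circ\kappa=Q$ reads $\kappa/z=\exp(\kappa-z)$. If $\beta=1$, it reads $\kappa/z=\exp(1/z-1/\kappa)$. Both are impossible, since the exponential of a nonconstant algebraic function is transcendental. So $\beta=a/c$ in lowest terms, with $c>0$ and $a\neq0,c$.

The rational function $Y=B^c$ is $\kappa$-invariant. Its zeros and poles are $0$, $\infty$ and $z_0=1-1/\beta$, where its orders are $-a$, $a-c$ and $c$. Since $dY/Y=c\beta(1-\beta)\omega$, its only other critical point is $z=1$, with local degree 2 and value 1.

By Lüroth's theorem, the field of $\kappa$-invariant rational functions has a single generator $W$. Write $Y=U\circ W$. Invariance gives $W'(1)=0$, which accounts for all the ramification of $Y$ at 1. So $U$ has no critical values other than 0 and $\infty$, and is a power of a Möbius map. The exponent divides both $a$ and $c$, so $U$ has degree 1. Hence $g^q=A(Y)$ for a rational function $A$.

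If $Y$ vanished at 0 or $\infty$, then $A$ would have a pole at 0, and $g^q$ would have a pole at $z_0$. So $0<a<c$. Every finite value is now taken by $Y$ away from 0 and $\infty$, so $A$ is a polynomial.

Let $\xi\ne0$ be a root of $A$. Then $\xi\ne1$, because $g(1)=1$, and so the zeros of $Y-\xi$ are simple. Since $g^q=z^{-q\mu}f^q$, the multiplicity of $\xi$ is divisible by $q$. Likewise, if $f$ vanishes to order $h\ge0$ at $z_0$, then $A$ vanishes to order $qh/c$ at 0. Taking $q$th roots near $z=1$ gives $g=B^hA_1(B^c)$ for a polynomial $A_1$.

Let $d'=h+c\deg A_1$. Comparing the orders of the poles of $g^q$ at 0 and $\infty$ gives $\mu=\beta d'$ and $d-\mu=(1-\beta)d'$. So $d'=d$ and $\mu=\beta d$, and (4.2) follows. The $\gamma_l$ are real, because the polynomials in (4.2) are real and linearly independent.

Finally, $f^n$ is a linear combination of the polynomials $z^{al}(1-\beta+\beta z)^{N}$ with $N=nd-cl\ge0$. For critical $n$, $j_n-al=(N+1)\beta$ is an integer. In that case the binomial law with parameters $N$ and $\beta$ gives equal mass to $(N+1)\beta$ and $(N+1)\beta-1$. So $D_n=0$. □

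**COROLLARY 4.6.** *(a) Suppose $\mu$ is rational. Then $S_n$ has two modes for infinitely many $n$ if and only if $f$ has the form (4.2), with $\beta$ replaced by some reduced fraction $p=a/c$ in $(0,1)$ such that $c$ is prime to $d$.*

*(b) If $\mu$ is an integer, the mode of $S_n-n\mu$ is eventually unique and constant.*

*Proof.* For rational $\mu$, the fractional part of $j_n$ takes finitely many values. By the note after 2.1, $\lfloor j_n\rfloor$ is the only mode for large noncritical $n$. So two modes occur infinitely often exactly when there are infinitely many critical $n$ and 4.1(b) holds. In that case $j_n=(nd+1)a/c$, so $c$ is prime to $d$.

Conversely, suppose $f$ has the stated form. Then $z^{-pd}f(z)$ is a polynomial in $B_p(z)=z^{-p}(1-p+pz)$. Hence
$$\log f(e^t)-pdt=\text{const}\cdot\log B_p(e^t)+O(t^4).$$
So $\mu=pd$, and $\mu_3/\sigma^2=1-2p$ as for a Bernoulli variable; that is, $\beta=p$. The critical $n$ are those with $c\mid nd+1$, and the end of the proof of 4.5 shows that $D_n=0$ for all of them. This proves (a).

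If $\mu$ is an integer, either no $n$ is critical, or all are and $\beta$ is an integer. In the second case 4.1(b) is impossible, so $D_n$ eventually has a fixed sign. This proves (b). □

By 4.6(b) and 2.7, no bounded law with mean 0 produces the alternating pattern of Theorem 1.5, whatever the size of $k$.

*Note.* For $p=1/2$, the laws in 4.6(a) are the symmetric ones with $d$ odd. For other $p$ they include the binomials with $d$ prime to $c$, and also less obvious laws such as
$$f(z)=\frac{(2+z)^4-16z(2+z)}{33}=\frac{16+8z^2+8z^3+z^4}{33},$$
for which $S_n$ has two modes for all large $n\equiv2\pmod3$.

Every $r\ge1$ occurs in 4.1(a). Take $d=2r+3$ and $f(z)=2^{-d}(1+z)^d+\varepsilon(z-1)^d$, with $0<\varepsilon<2^{-d}$. Then $\beta=1/2$, the odd $n$ are critical, $\kappa(z)=1/z$, and $\nu=d$. Thus the largest possible $r$ for a range of length at most $d$ grows at least linearly and at most quadratically in $d$. We have not determined its true order.

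## REFERENCES

1. P. Diaconis and D. Freedman, *On the mode of an empirical histogram for sums*, Pacific J. Math., **100** (1982), 373–385.
2. N. Elezović, *The classical discrete laws near the mode: complete local expansions for the negative binomial and hypergeometric distributions*, arXiv:2608.13631, 2026.
3. S. D. Fisher and C. A. Micchelli, *The n-width of sets of analytic functions*, Duke Math. J., **47** (1980), 789–801.
4. R. Grübel and Z. Kabluchko, *Edgeworth expansions for profiles of lattice branching random walks*, arXiv:1503.04616.
5. J. B. S. Haldane, *The mode and median of a nearly normal distribution with given cumulants*, Biometrika, **32** (1942), 294–299.
6. P. Hall, *On the limiting behaviour of the mode and median of a sum of independent random variables*, Ann. Probab., **8** (1980), 419–430.
7. M. J. Larsen, *Can one hear the shape of a random walk?*, arXiv:2412.19762.
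8. Z. Nehari, *Conformal Mapping*, McGraw-Hill, New York, 1952.
9. F. Pakovich, C. Pech and A. Zvonkin, *Laurent polynomial moment problem: a case study*, arXiv:0910.2691.
10. V. V. Petrov, *Sums of Independent Random Variables*, Springer, New York, 1975.
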